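# The Price of Efficient Apple Tasting

Claude

*Autonomous unpublished manuscript*

## Abstract

In apple tasting, a learner sees the label of an instance only if it accepts the instance. Helmbold, Littlestone and Long gave two sets of mistake bounds for conjunctions in this model: weaker bounds for efficient algorithms and stronger bounds for inefficient ones. We show that the difference is inherent, and we determine its size. Let $n$ be the number of variables and $T$ the number of trials.

- For conjunctions and $16n\le T\le \mathrm{poly}(n)$, the best polynomial-time bound is $\Theta\big(\sqrt{nT\ln\ln(T/n)/\ln(T/n)}\big)$, assuming that planted satisfiability is hard. Unrestricted algorithms do not pay the double logarithm.
- For conjunctions of $k$ variables, with $\omega(1)\le k\le n^{1-\delta}$ and $n^2\le T\le\mathrm{poly}(n)$, the best polynomial-time bound is the $\Theta(\sqrt{kT\ln n})$ of Winnow, assuming that planted juntas are hard to detect. This holds even for random draws. Unrestricted algorithms achieve $O(\sqrt{kT})$.
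- Without any assumption, algorithms with polynomial memory make $\Omega(\sqrt T)$ mistakes on these classes however large $T$ is. Unrestricted algorithms have bounds independent of $T$.

The first result also closes the gap left by Demaine and Zadimoghaddam for learning disjunctions with "I don't know" answers.

## 1 Introduction

Imagine an inspector who is shown apples one at a time. Each apple has some of $n$ possible blemishes. An unknown set of blemishes is harmful, and an apple is good exactly when it has none of them. The inspector errs by accepting a bad apple (a *false positive*) or by rejecting a good one (a *false negative*), and discovers the quality of accepted apples only. This is the problem of learning a monotone conjunction in the *apple tasting model* of Helmbold, Littlestone and Long [HLL00a].

Their main theorem relates this model to the *standard model*, in which every label is revealed. A standard learner with at most $M_+$ false positives and $M_-$ false negatives yields a taster with at most $M_++2\sqrt{TM_-}$ expected mistakes in $T$ trials. A suitable learner makes this optimal up to a constant factor. Good apple tasting therefore depends on paying many false positives to avoid a few false negatives. A general method for doing so is known [HLL00b], but it takes a vote among all consistent hypotheses. The summary table of [HLL00a] accordingly has separate columns for efficient and inefficient algorithms, and its conclusion asks for efficient algorithms that make full use of the trade-off.

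The inspector's problem shows why this might be hard. Evidence from a good apple is easy to use, since all its blemishes are harmless. A bad apple says only that at least one of its blemishes is harmful. Enough bad apples may determine the harmful set, but finding it is then a hitting set problem. A standard learner can avoid this problem by waiting for good apples. A taster cannot wait cheaply, because it may have to accept many bad apples to discover one good one.

We show that this obstacle is real and measure its effect. Table 1 summarizes the results.

| | all conjunctions | conjunctions of $k$ variables |
|---|---|---|
| unrestricted, $n^2\le T\le n^c$ [HLL00a] | $\Theta(\sqrt{nT/\ln n})$ | $O(\sqrt{kT})$ |
| polynomial time, $n^2\le T\le n^c$ | $\Theta(\sqrt{nT\ln\ln n/\ln n})$ | $\Theta(\sqrt{kT\ln n})$ |
| unrestricted, $T\to\infty$ [HLL00a] | at most $2^n$ | at most $\binom nk-1$ |
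| memory $n^c$, $T\to\infty$ | $\Theta(\sqrt{nT/\ln n})$ | $\Theta(\sqrt{kT})$ |

Table 1: **Best expected mistake bounds.** Here $c\ge3$ and $\delta>0$ are constants, and $\omega(1)\le k\le n^{1-\delta}$. The lower bounds in the second row use the assumptions of Section 2, and their constants depend on the degree of the running time. The fourth row is unconditional.

The lower bounds put no restriction on how a taster represents its hypotheses. They concern classes that have efficient standard learners with mistake bounds optimal up to a constant factor [Lit88]. Thus partial feedback creates a computational cost where full feedback has none.

The closest earlier work concerns learners that may answer "I don't know". Sayedi, Zadimoghaddam and Blum [SZB10] introduced the trade-off between such answers and mistakes. For disjunctions with polynomially many such answers, $\Theta(n/\ln n)$ mistakes is optimal when time is unlimited [SZB10, DZ13]. Demaine and Zadimoghaddam [DZ13] achieved $O(n\ln\ln n/\ln n)$ mistakes in polynomial time, with $O(n^2\ln\ln n)$ such answers. Their algorithm already gives our upper bound for conjunctions when $T$ is a sufficiently large polynomial. We prove that its double logarithm is necessary, and we give an algorithm that is also optimal for smaller $T$. For $\epsilon n$ false negatives, our algorithm makes $(1/\epsilon)^{O(1/\epsilon)}n$ false positives. The corresponding linear bound in [DZ13] is doubly exponential in $1/\epsilon$.

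Later work on apple tasting found its minimax rates [RSRT24] and showed that deterministic tasters exist [CM24]. Its algorithms for general classes are not efficient. Hardness results for one-sided learning of conjunctions are known when the labels need not agree with any conjunction (see [DJ18]), whereas our labels are always consistent. Servedio [Ser00] separated efficient from unrestricted attribute-efficient learning using classes built from cryptography. Basing lower bounds for natural classes on random constraint satisfaction follows Daniely, Linial and Shalev-Shwartz [DLS13]; see also [DS16].

Section 2 gives definitions and assumptions. Section 3 makes the transformations of [HLL00a] efficient in both directions. Section 4 presents our algorithm, and Section 5 proves the matching lower bound. Section 6 treats sparse conjunctions and random draws, and Section 7 treats memory. Section 8 lists what remains open.

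## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. We identify an instance in $\{0,1\}^n$ with the set $Z\subseteq[n]$ of its zero coordinates. A monotone conjunction is given by a set $B\subseteq[n]$, and $Z$ is *good* if and only if $Z\cap B=\emptyset$. These conjunctions form the class $\mathrm{MCON}_n$, and those with $|B|=k$ form $\mathrm{MCON}_{k,n}$. The class $\mathrm{CON}_n$ also allows negated variables. It contains $\mathrm{MCON}_n$, and it embeds in $\mathrm{MCON}_{2n}$ by giving each literal its own variable.

A *learner* accepts or rejects each instance and is then told its label. A *taster* is told the label only after accepting. Both may be randomized and may know $n$, $k$ and $T$. A sequence is *realizable* if its labels agree with a member of the class. Expected mistake bounds refer to the worst realizable sequence fixed in advance. We write FP and FN for the numbers of false positives and false negatives, and put
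$$g(z)=\frac{\ln\ln z}{\ln z}\qquad(z\ge16).$$

An algorithm is *$c$-bounded* if it takes at most $n^c$ steps per trial. We will sometimes run such an algorithm on labels that are not realizable. If it then exceeds its time, we stop it and count its answer as a rejection.

We use a familiar embedding.

**Lemma 1** *Let $k\le n/2$ and $d=k\lfloor\log_2(n/k)\rfloor$, so that $d=\Theta(\ln\binom nk)$. There is a polynomial-time map on instances that embeds $\mathrm{MCON}_d$ in $\mathrm{MCON}_{k,n}$.*

**Proof:** Divide the $d$ variables into $k$ equal groups. For each subset of each group, including the empty subset, create a variable equal to the conjunction of that subset. This uses $k2^{d/k}\le n$ variables. Every monotone conjunction of the old variables is a conjunction of exactly $k$ new ones. □

Our lower bounds on time use two assumptions of the same form. In each, $Q$ is a distribution on the *nonzero* strings of $\{0,1\}^K$. The *advantage* of a circuit is the absolute difference between its probabilities of outputting 1 on two input distributions. We may give a circuit extra randomness, since fixing the best outcome does not decrease its advantage.

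A *literal* is a pair $(i,\sigma)\in[N]\times\{0,1\}$. It is true under $x\in\{0,1\}^N$ if $x_i=\sigma$. A *uniform clause* consists of $K$ independent uniform literals. A *clause planted for $x$* is obtained by drawing $K$ independent uniform indices and a string $w$ from $Q$, and choosing the signs so that literal $a$ is true exactly when $w_a=1$.

**Assumption A (planted satisfiability).** *For every $c$ there are $K\ge2$ and $Q$ such that, for all large $N$, no circuit of size $N^c$ has advantage above $1/3$ in distinguishing independent uniform clauses from independent clauses planted for one uniformly random $x$.*

This is the model of Feldman, Perkins and Vempala [FPV18], except that we let an index repeat within a clause. They prove lower bounds for statistical algorithms whose exponent grows with the number of coordinates on which $Q$ is uniform. The model is closely related to the generator of Goldreich [Gol00].

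Next choose $K$ distinct hidden coordinates of $[N]$, in random order. A *planted string* in $\{0,1\}^N$ has distribution $Q$ on these coordinates and independent uniform bits elsewhere.

**Assumption B (planted juntas).** *For every $c$ there are $K\ge2$ and $Q$ such that, for all large $N$, no circuit of size $N^c$ has advantage above $1/3$ in distinguishing independent uniform strings from independent planted strings with the same uniformly random hidden coordinates.*

This is a form of the conjectured hardness of learning juntas [BFKL93, MOS04]. Suppose that uniform examples labeled by a nonconstant function $f$ of $K$ hidden coordinates cannot be distinguished from randomly labeled ones. Keeping the examples whose label differs from $f(0,\dots,0)$ then gives planted strings as required. Neither assumption specifies how fast $K$ grows with $c$.

## 3 Transformations

The transformation from tasters to learners in [HLL00a] uses exact acceptance probabilities. Its conclusion asks whether estimates would suffice, the concern being that the resulting learner is randomized and must be converted back. The following notion settles this, and we also need it for our algorithm.

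A *sampling learner* is deterministic and runs in time polynomial in $n$ and $T$, with one extra ability. In each trial it may request the mean of an efficiently samplable, polynomially bounded random variable, and it receives some number within $1/4$ of that mean. Its state changes only after a mistake. It has *bounds* $(M_+,M_-)$ if $\mathrm{FP}\le M_+$ and $\mathrm{FN}\le M_-$ on every realizable sequence, whichever such numbers it receives.

**Lemma 2** *A sampling learner with bounds $(M_+,M_-)$, where $M_->0$, yields a polynomial-time taster with at most $M_++2\sqrt{TM_-}+1$ expected mistakes.*

**Proof:** We use the conversion of [HLL00a]. Accept whenever the learner accepts, and otherwise accept with probability $\eta=\min\{1,\sqrt{M_-/T}\}$. Update the learner only when a label is seen. Answer each request by averaging fresh samples, enough that the error exceeds $1/4$ with probability at most $T^{-2}$.

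Couple this process with one in which every inaccurate answer is replaced by the true mean. The two differ with probability at most $1/T$, which costs at most one expected mistake. In the corrected process the learner makes at most $M_+$ false positives, and the random acceptances add at most $\eta T$ in expectation. Each good instance that the learner rejects is discovered with probability $\eta$, and at most $M_-$ are discovered. So the expected number missed is at most $M_-/\eta$, and it is zero if $\eta=1$. □

**Theorem 3** *Suppose a class has a polynomial-time taster with at most $m$ expected mistakes in $T$ trials, where $1\le m\le T/10$. Then it has a sampling learner with bounds $(4m,\,40m^2/T)$. Lemma 2 converts this learner into a taster with at most $18m$ expected mistakes.*

**Proof:** Let $l=\lfloor4m\rfloor+1$ and $b=\lfloor T/l\rfloor\ge T/(10m)$. The learner keeps the list of examples on which it has erred. Given a new instance, consider running the taster from the start on $b$ copies of each listed example, followed by $b$ copies of the new instance. The learner requests the probability that one of these last copies is accepted, and accepts if the answer is at least $1/2$. Sampling this event does not require the new label.

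Fix any list of length at most $l$ that can arise, and run the taster on its $b$-fold expansion. Each false positive on the list contributes at least $1/4$ expected mistakes, and each false negative at least $b/4$. Hence $\mathrm{FP}+b\,\mathrm{FN}\le4m<l$. The list therefore never reaches length $l$, and the inequality always holds. Finally, $4m+2\sqrt{40}\,m+1\le18m$. □

## 4 An Efficient Algorithm for Conjunctions

**Theorem 4** *For every integer $1\le s\le n$, the class $\mathrm{MCON}_n$ has a sampling learner with bounds*
$$M_+=4n(2s)^{s-1},\qquad M_-=5n/s.$$

The learner measures what it knows by how many recorded bad instances can be packed into a random set of variables. Measuring progress on a random subset is in the spirit of the container algorithm of Campos and Samotij [CS24]. We use fractional packings because they can be computed efficiently.

**Algorithm *PACK*.** Maintain a set $C$ of *cleared* variables and a list $\mathcal H$ of sets, both initially empty. For $X\subseteq[n]$, define
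$$\nu(X)=\max\Big\{\sum_{E\in\mathcal H,\ E\subseteq X}y_E\ :\ y\ge0,\ \ \sum_{E\ni v}y_E\le1\text{ for all }v\Big\}.$$
This is the value of a linear program. From now on let $X$ contain each variable independently with probability $p=1/(2s)$. Given an instance $Z$, put $A=Z\setminus C$.

- If $A=\emptyset$, accept.
- If $|A|>s$, reject.
- Otherwise request $\Delta=\mathbf E[\nu(X\cup A)-\nu(X\setminus A)]$. Reject if the answer is at least $1/2$, and accept if it is not.

After a false positive, append $A$ to $\mathcal H$. After a false negative, add $A$ to $C$ and delete its elements from every set in $\mathcal H$.

**Proof of Theorem 4:** Let $B$ be the target. Throughout the run, $C$ is disjoint from $B$ and every set in $\mathcal H$ meets $B$. In particular these sets are nonempty, so $\nu(X)\le|X|$. The potential $\Phi=\mathbf E\,\nu(X)$ therefore lies between $0$ and $pn$. Primes will denote values after an update. Note that $\nu$ is monotone, and that $\nu(X\cup A)$ and $\nu(X\setminus A)$ are independent of $X\cap A$.

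Consider a false negative. A packing inside $X\cup A$ becomes a packing inside $X$ once $A$ is deleted. Thus $\nu'(X)\ge\nu(X\cup A)\ge\nu(X)$, and $\Phi$ does not decrease. If $|A|>s$, more than $s$ variables are cleared, which happens at most $n/s$ times. If $|A|\le s$, then $\Delta\ge1/4$, and
$$\Phi'-\Phi\ \ge\ \mathbf{Pr}(X\cap A=\emptyset)\,\Delta\ \ge\ (1-ps)/4\ =\ 1/8 .$$

Consider a false positive. Here $1\le|A|\le s$ and $\Delta\le3/4$. We have $\nu'\ge\nu$ everywhere. When $A\subseteq X$, giving the new set weight 1 shows that $\nu'(X)\ge\nu(X\setminus A)+1$. Hence
$$\Phi'-\Phi\ \ge\ \mathbf{Pr}(A\subseteq X)\,(1-\Delta)\ \ge\ p^s/4 .$$

It follows that $\mathrm{FN}\le n/s+8pn=5n/s$ and $\mathrm{FP}\le4pn/p^s=4n(2s)^{s-1}$. □

**Corollary 5** *For $16n\le T\le2^n$, the class $\mathrm{CON}_n$ has a taster that runs in time polynomial in $n$ and $T$ and makes $O\big(\sqrt{nT\,g(T/n)}\big)$ expected mistakes.*

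**Proof:** Let $s$ be the largest integer with $(2s)^{2s}\le T/n$, so that $s=\Theta(1/g(T/n))$. Theorem 4 with $2n$ variables gives $M_+\le4\sqrt{nT}/s$ and $M_-=10n/s$. Apply Lemma 2. □

## 5 A Matching Lower Bound

We first state the main results of this section.

**Theorem 6** *Under Assumption A, for every $c$ there is $a>0$ such that the following holds for all large $n$ and all $16n\le T\le n^c$. Every $c$-bounded taster for $\mathrm{MCON}_n$ makes at least $a\sqrt{nT\,g(T/n)}$ expected mistakes on some realizable sequence of $T$ trials.*

**Theorem 7** *Under Assumption A, fix $c$, and let $n$ be large and $16\le z\le n^c$. If a $c$-bounded learner for $\mathrm{MCON}_n$ has $\mathbf E\,\mathrm{FP}\le zn$ on all realizable sequences, then $\mathbf E\,\mathrm{FN}=\Omega(n\,g(z))$ on some realizable sequence of length $O(zn)$.*

Theorem 4 shows that Theorem 7 is tight. Now take a learner for disjunctions with $m$ mistakes and $D$ "I don't know" answers. Negate the variables and labels, and treat "I don't know" as acceptance. This gives a learner for conjunctions with $\mathrm{FN}\le m$ and $\mathrm{FP}\le m+D$. So under Assumption A, polynomial time and polynomial $D$ force $m=\Omega(n\ln\ln n/\ln n)$, and the bound of [DZ13] is optimal.

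Our adversary shows random-looking sets of about $s$ variables, a few of which are good. It explains the bad ones by a hidden set that contains only a small fraction of the variables. The good ones also use up only a small fraction, so the adversary can repeat the construction many times. Assumption A supplies a hidden set of density $1/2$, namely the true literals. Our first lemma lowers this density to $2^{-r}$.

**Lemma 8** *Under Assumption A, for every $c$ there is $K\ge2$ such that the following holds for all large $N$, all $r\ge1$ with $K^r\le N$, and all $L\le N^c$. Let $W=[N]\times\{0,1\}^r$. There is a joint distribution of a set $B\subseteq W$ of size $N$ and $L$ tuples in $W^{K^r}$ such that*

1. *every tuple contains an element of $B$, and*
2. *circuits of size $N^c$ have advantage at most $r/N$ in distinguishing these tuples from independent uniform tuples.*

**Proof:** Take $K$ and $Q$ from Assumption A for an exponent $c'$ to be chosen below. Draw independent uniform $x^1,\dots,x^r\in\{0,1\}^N$, and let
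$$B=\{(i,x^1_i,\dots,x^r_i):i\in[N]\}.$$

Each tuple is generated independently by a tournament on a complete $K$-ary tree of height $r$. The leaves are the entries of the tuple. Each leaf receives an independent uniform index in $[N]$ and is its own *champion*. For $j=1,\dots,r$, each node at height $j$ does the following.

- It draws $w$ from $Q$.
- For each $a\in[K]$, let $i$ be the index of the champion of its $a$th child. It sets bit $j$ of that champion to $x^j_i$ if $w_a=1$, and to $1-x^j_i$ otherwise.
- It adopts the champion of its first child with $w_a=1$. Such a child exists because $w\ne0$.

All bits not set in this way are independent and uniform. The champion of the root lies in $B$, which proves the first claim.

Let $H_j$ be the distribution obtained by using these rules only at heights up to $j$. Then $H_0$ is uniform and $H_r$ is our distribution. If the second claim fails, some $H_{j-1}$ and $H_j$ can be distinguished with advantage above $1/N$.

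Given a list of clauses, we build tuples as follows. Draw $x^1,\dots,x^{j-1}$ and all strings $w$ below height $j$. These strings determine the champions at height $j-1$ without reference to any index. For each node at height $j$, take a new clause, and use its $K$ literals as the indices and $j$th bits of the champions of its children. Draw the other indices uniformly, apply the rules at heights below $j$, and fill the remaining bits uniformly. Uniform clauses produce $H_{j-1}$, and planted clauses produce $H_j$. So we can distinguish the two kinds of clauses with advantage above $1/N$.

Run this test on $O(N^2)$ separate batches of clauses. In each batch, first flip the signs belonging to an independent uniform subset of the variables. This makes the planted assignments of the batches independent and leaves uniform clauses uniform. By Chebyshev's inequality, comparing the average output with a threshold has advantage above $1/3$. The circuit has size $N^{c+O(1)}$, where the constant does not depend on $K$. Choosing $c'$ above this exponent gives a contradiction. □

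The next lemma handles labels that are independent of the instances. Call $\mathrm{FP}+b\,\mathrm{FN}$ the *cost* of a learner.

**Lemma 9** *Let $b\ge2$ and $P\ge1$ be integers, and let $L=bP$. Suppose that each of $L$ instances is labeled good with probability $1/b$, independently of the instances and of the other labels. Then any learner has cost at least $L/8$, except with probability at most $2e^{-P/16}$.*

**Proof:** Each prediction is made before its label has any effect. We may therefore draw the labels from two independent random sequences, one for accepted and one for rejected instances. At least $\lceil L/2\rceil$ labels are drawn from one of them.

By the Chernoff bound, the first $\lceil L/2\rceil$ labels of the first sequence include at least $L/8$ bad ones, except with probability $e^{-L/32}\le e^{-P/16}$. The first $\lceil L/2\rceil$ labels of the second include at least $P/4$ good ones, except with probability $e^{-P/16}$. Either outcome costs at least $L/8$. □

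We now make this experiment realizable.

**Lemma 10** *Under Assumption A, for every $c$ there are $s_0$ and $\beta>0$ such that the following holds for all large $n$. Let $s$ and $b$ be integers with $s_0\le s\le\ln n$, $\ 2\le b\le n^c$ and $64b\le s^{\beta s}$. For every $c$-bounded learner there is a sequence of at most $bn/s$ trials, realizable by $\mathrm{MCON}_n$, on which*
$$\mathbf E(\mathrm{FP}+b\,\mathrm{FN})\ge\frac{bn}{256s}.$$

**Proof:** Take $K$ from Lemma 8 for a sufficiently large exponent depending only on $c$. Put $s_0=2K^4$ and $\beta=1/(12\ln K)$. Let
$$r=\lfloor\log_K(s/2)\rfloor,\qquad h=K^r\le s/2,\qquad\lambda=2^r.$$
Then $16\le\lambda\le s$ and $r\ge\frac12\log_Ks$, so $\lambda^{s/4}\ge s^{\beta s}\ge64b$. Also let
$$N=\Big\lfloor\frac n{2(\lambda+1)}\Big\rfloor,\qquad P=\Big\lfloor\frac N{2s}\Big\rfloor,\qquad L=bP,\qquad R=\lambda/2 .$$
For large $n$ we have $N\ge\sqrt n$ and $n/(16s)\le RP\le n/s$.

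The sequence has $R$ rounds of $L$ trials each. A round works in a set $U$ of $(\lambda+1)N\le n/2$ unused variables and marks $2N$ of them as used. Since $2NR\le n/2$, there are always enough unused variables.

*An ideal round.* Draw $L$ sequences, each of $s$ independent uniform elements of $U$. The elements of a sequence form an instance. Label the instances as in Lemma 9.

If at most $2P$ instances are good, they contain at most $2Ps\le N$ variables in total. In that case choose a set $W\subseteq U$ of size $\lambda N$ that avoids them, by a fixed rule that looks only at the good instances. Let $G$ be the event that at most $2P$ instances are good and that every bad sequence has at least $h$ entries in $W$.

By Markov's inequality, at most $2P$ instances are good with probability at least $1/2$. Given the labels and the good sequences, each bad sequence independently has fewer than $h$ entries in $W$ with probability at most
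$$2^s(\lambda+1)^{-s/2}\le\lambda^{-s/4}\le\frac1{64b}.$$
Therefore $\mathbf{Pr}(G)\ge\frac12\big(1-\frac1{64b}\big)^{bP}\ge\frac12e^{-P/32}$. By Lemma 9, whatever happened in earlier rounds,
$$\mathbf{Pr}(\text{cost of the round}<L/8\mid G)\le4e^{-P/32}.\tag{1}$$

*An actual round.* Draw an ideal round conditioned on $G$, and identify $W$ with $[N]\times\{0,1\}^r$. Draw a set $B$ and tuples from Lemma 8. In each bad sequence, overwrite the first $h$ entries that lie in $W$ with a new tuple. Present the resulting instances with their labels. Add $B$ to the target, and mark $B$ and $U\setminus W$ as used.

The whole sequence is realizable. Every bad instance meets the set $B$ of its own round. Every good instance lies in the set $U\setminus W$ of its round, so it avoids that round's $B$. It avoids the earlier sets $B$ because $U$ was unused, and the later ones because $U\setminus W$ is marked as used.

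*Comparison.* In an ideal round conditioned on $G$, the entries to be overwritten are independent and uniform in $W$, given everything else. Overwriting them with uniform tuples therefore leaves the distribution unchanged, and (1) still holds.

Now consider a circuit whose input is the list of tuples for one round. It runs the learner through the earlier actual rounds, builds this round from its input, and reports whether the cost of this round is at least $L/8$. All other random choices can be fixed in the circuit. Its size is polynomial in $N$, with an exponent that depends only on $c$. By Lemma 8, an actual round has cost at least $L/8$ with probability at least
$$1-4e^{-P/32}-r/N\ge1/2 .$$

The expected total cost is thus at least $RL/16\ge bn/(256s)$, and there are $RL\le bn/s$ trials. The sequence is generated without looking at the learner's answers, so some fixed sequence achieves this expectation. □

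**Proof of Theorem 6:** Let $z=T/n$, and apply Lemma 10 with a sufficiently large exponent depending on $c$. Let $s$ be the least integer $s\ge s_0$ with $s^{\beta s}\ge64\sqrt{sz}$, and let $b=\lfloor\sqrt{sz}\rfloor$. Then $s=O(1/g(z))$, so $s\le\ln n$ for large $n$.

As in [HLL00a], we turn the taster into a learner by showing it each instance $b$ times. The learner accepts as soon as the taster accepts a copy, and it uses the label to finish the simulation. If no copy is accepted, the learner rejects. The taster then makes at least $\mathrm{FP}+b\,\mathrm{FN}$ mistakes.

The sequence of Lemma 10 expands to at most $b^2n/s\le T$ trials, which we pad to $T$. The expected number of mistakes is at least $bn/(256s)\ge\sqrt{nT/s}/512$. □

**Proof of Theorem 7:** Apply Lemma 10 with exponent $c+1$. Take the least $s\ge s_0$ for which $b=\lceil512sz\rceil$ satisfies $64b\le s^{\beta s}$. Again $s=O(1/g(z))$, and
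$$\mathbf E\,\mathrm{FN}\ \ge\ \frac n{256s}-\frac{zn}b\ \ge\ \frac n{512s}.\qquad\square$$

Lemma 1 carries Theorem 6 over to conjunctions with many variables.

**Corollary 11** *Under Assumption A, fix $c$ and $\delta>0$. Let $n^\delta\le k\le n/2$, let $d$ be as in Lemma 1, and let $16d\le T\le n^c$. Every $c$-bounded taster for $\mathrm{MCON}_{k,n}$ has expected mistake bound $\Omega\big(\sqrt{dT\,g(T/d)}\big)$.*

Unrestricted tasters achieve $O\big(\sqrt{dT/\ln(T/d)}\big)$ here [HLL00a, Theorem 14]. By Corollary 5, the lower bound is tight when $k=\Theta(n)$.

## 6 Sparse Conjunctions and Random Draws

Winnow [Lit88] yields an efficient taster for $\mathrm{MCON}_{k,n}$ with $O(\sqrt{kT\ln(en/k)})$ expected mistakes [HLL00a, Theorem 30]. This taster makes no attempt to trade one kind of mistake for the other. We show that for sparse conjunctions no efficient taster gains more than a constant factor over it, even when the instances are independent draws.

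**Theorem 12** *Under Assumption B, for every $c$ and $0<\delta<1$ there are $k_0$ and $a>0$ such that the following holds for all large $n$. Let $k_0\le k\le n^{1-\delta}$ and $k\ln n\le T\le n^c$. For every $c$-bounded taster there are a target in $\mathrm{MCON}_{k,n}$ and a distribution on instances such that the expected number of mistakes on $T$ independent draws is at least $a\sqrt{kT\ln n}$.*

The idea is to mix a few uniform strings among planted ones. Only the uniform strings can be good, so a successful taster must pick them out. A distinguisher does not know their labels, but it can afford to try all possibilities for the first $\log_2n$ of them. Guessing a short leak in this way is a common device in cryptography.

**Proof:** Take $K$ and $Q$ from Assumption B for a sufficiently large exponent depending only on $c$ and $\delta$. Let $\gamma=2^{-2K-15}$ and $k_0=1/\gamma$, and put
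$$N=\lfloor n^\delta\rfloor,\quad R=\lfloor\gamma k\rfloor,\quad P=\lceil\log_2n\rceil,\quad L=\big\lfloor\sqrt{TP/R}\big\rfloor,\quad q=\frac P{16L}.$$
For large $n$ we have $T/(RP)\ge1/(2\gamma)$, and hence $L\ge2^{K+6}P$.

Take $R$ disjoint blocks of $N$ variables, and independently choose $K$ hidden coordinates in each. The target consists of all the hidden coordinates, padded to size $k$ with variables outside the blocks.

To draw an instance, first choose a block uniformly. With probability $q$, draw a uniform string on that block and call the trial *wild*. Otherwise draw a planted string on that block. The instance is the set of positions where the string is 1. Instances from planted strings are always bad, and a wild instance is good with probability $2^{-K}$. The number of good instances in a given block is therefore binomial with mean
$$\mu=2^{-K}qT/R\ \ge\ 2^{-K-4}L\ \ge\ 4P .$$

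Fix a block. Let $E$ be the event that at least $P$ of the first $L$ accepted trials in this block are wild. If fewer than $L$ are accepted, we consider all the accepted ones.

**Claim:** $\mathbf{Pr}(E)\le1/2$.

**Proof of claim:** We build a distinguisher whose input is $T$ strings in $\{0,1\}^N$. It generates the trials as above, using its input for the non-wild trials of the fixed block. It chooses the hidden coordinates of the other blocks itself, so it knows the labels there. It also fixes the taster's coins.

For each $y\in\{0,1\}^P$ it runs the taster on these trials. In the fixed block, it answers "bad" to accepted trials that are not wild, and gives label $y_i$ to the $i$th accepted wild trial. The run stops once $P$ wild trials, or $L$ trials in all, have been accepted in that block. The distinguisher outputs 1 if some run accepts $P$ wild trials there. There are at most $2n$ runs, so its size is polynomial in $N$, with an exponent depending only on $c$ and $\delta$.

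If the input is planted, one choice of $y$ reproduces the true run. The output is then 1 with probability at least $\mathbf{Pr}(E)$.

If the input is uniform, the wildness of the trials in the fixed block is independent of all the instances. For fixed $y$, the taster receives information about wildness only from trials that it has already accepted. So each newly accepted trial in the block is wild with conditional probability $q$. The output is therefore 1 with probability at most
$$2^P\binom LPq^P\le\Big(\frac{2eLq}P\Big)^P=(e/8)^P\le1/6 .$$
Assumption B now gives $\mathbf{Pr}(E)\le1/3+1/6$, proving the claim.

By the claim and the Chernoff bound, with probability at least $1/2-e^{-\mu/8}\ge1/4$ the event $E$ fails and the block has at least $\mu/2$ good instances. Suppose that both of these happen.

- If at least $L$ trials of the block are accepted, at least $L-P$ of them are false positives.
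- Otherwise fewer than $P$ wild trials of the block are accepted, so there are at least $\mu/2-P\ge\mu/4$ false negatives.

In either case the block has at least $2^{-K-6}L$ mistakes. Summing over the blocks, the expected number of mistakes is at least
$$2^{-K-8}RL=\Omega(\sqrt{TRP})=\Omega(\sqrt{kT\ln n}).$$
Some fixed choice of the hidden coordinates achieves this expectation, and it determines the target and the distribution. □

The lower bound also holds for every larger class, such as decision lists of length $k$. That class has $n^{O(k)}$ members, so unrestricted tasters again achieve $O(\sqrt{kT})$ for $T\ge n^2$.

## 7 Bounded Memory

For a finite class, the best unrestricted mistake bound eventually stops growing with $T$. The notes to Table 1 of [HLL00a] observe that no efficient algorithm was known to reach the final bound $\binom nk-1$ for $\mathrm{MCON}_{k,n}$. We show that with limited memory the bound never stops growing. This section uses no assumption.

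A taster has *memory $S$* if it carries one of at most $2^S$ states from each trial to the next. It may know the trial number, and it may use fresh randomness and unlimited time within a trial.

**Theorem 13** *Let $\mathcal F=\mathrm{CON}_n$ and $d=n$, or let $\mathcal F=\mathrm{MCON}_{k,n}$ with $k$ and $d$ as in Lemma 1. For large $n$, $\ n^3\le S\le2^{d/4}$ and all $T\ge S^2$, the best expected mistake bound of a taster with memory $S$ is $\Theta(\sqrt{dT/\ln S})$.*

We begin with singletons, where exactly one point is good. The argument is related to the space lower bound for approximate membership testers [CFGMW78].

**Lemma 14** *A taster with memory $S$ for singletons on at least $12S$ points makes at least $b/4$ expected mistakes on some realizable sequence of $b^2$ trials.*

**Proof:** Let $m=6S$, and name $2m$ of the points $(i,\sigma)\in[m]\times\{0,1\}$. Draw $x\in\{0,1\}^m$ uniformly. Call the points $(i,x_i)$ *insiders* and the points $(i,1-x_i)$ *outsiders*. In each of $b$ periods, show a new uniformly drawn insider $b$ times and label it bad. Let $\alpha_t$ be the probability that the taster accepts at least once in period $t$.

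Let $a_{t,u}(i,\sigma)$ be the probability of at least one acceptance in period $t$ when the period starts in state $u$ and shows the point $(i,\sigma)$. For fixed $t$ and $u$, the quantity
$$D_{t,u}=\frac1m\sum_{i=1}^m\big(a_{t,u}(i,1-x_i)-a_{t,u}(i,x_i)\big)$$
is a sum of independent mean-zero terms of absolute value at most $1/m$. The maximal inequality for subgaussian variables gives
$$\mathbf E\max_uD_{t,u}\le\sqrt{2S\ln2/m}\le1/2 .$$
So a random outsider shown in period $t$ would be accepted with probability at most $\alpha_t+1/2$.

If $\alpha_t\ge1/4$ for every $t$, take any outsider as the target. The expected number of false positives is at least $b/4$. Otherwise choose $t$ with $\alpha_t<1/4$, show a random outsider in period $t$, and take it as the target. With probability at least $1/4$ it is rejected $b$ times. In both cases some fixed sequence achieves the expectation. □

**Proof of Theorem 13:** For the lower bound it suffices to treat $\mathrm{MCON}_d$. Let $j=\lceil\log_2(12S)\rceil$, and form $R=\lfloor d/(2j)\rfloor=\Theta(d/\ln S)$ blocks of variables, each indexed by $[j]\times\{0,1\}$. Within a block, represent $y\in\{0,1\}^j$ by the instance $\{(i,1-y_i):i\in[j]\}$. This instance avoids the set $\{(i,y^*_i):i\in[j]\}$ exactly when $y=y^*$. Each block thus contains the class of singletons on $2^j\ge12S$ points.

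Treat the blocks in turn, as in [HLL00a, Lemma 32], with $b=\lfloor\sqrt{T/R}\rfloor$. Once the earlier blocks are fixed, the taster acts on the next block as a taster with memory $S$ and a random initial state. Lemma 14 gives a total of at least $Rb/4\ge\sqrt{RT}/8$ expected mistakes.

For the upper bound we use [HLL00a, Lemma 17], which is proved in [HLL00b]. It states that for every $b\ge1$ there is a deterministic learner with
$$\mathrm{FP}+b\,\mathrm{FN}\le\frac{2b\ln|\mathcal F|}{\ln(1+b)}.$$
Running this learner on the list of its past mistakes only preserves the bound. Take $b=S^{1/4}$. The list occupies $O(bn^2)$ bits, which is at most $S$ for large $n$. We obtain $M_+\le S\le\sqrt T$ and $M_-=O(d/\ln S)$. The conversion in Lemma 2 needs no further memory and gives $O(\sqrt{dT/\ln S})$. □

## 8 Conclusion

Apple tasting is equivalent to standard learning with unequal costs for the two kinds of mistakes, and Theorem 3 shows that the equivalence preserves efficiency. What efficiency limits is the trade-off between the two kinds. For polynomially many trials, and under our assumptions, an efficient taster obtains all but a $\sqrt{\ln\ln(T/n)}$ factor of the possible gain for general conjunctions. For sparse conjunctions it obtains only a constant factor. With polynomial memory, the ratio to the unrestricted bound grows without limit.

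The lower bounds on time are conditional, and they are tight only for $k\le n^{1-\delta}$ and for $k=\Theta(n)$. Between these ranges, Corollary 11 shows that there is a gap but does not determine its size. It would also be interesting to derive both lower bounds from a single assumption.

Finally, the adversary of Section 5 changes its distribution from round to round. We do not know whether the double logarithm for general conjunctions is still necessary when the instances are independent draws from one distribution.
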